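# The Breakdown Threshold of Scalable Sure Screening in Ultrahigh-dimensional Linear Mixed Models with Independent Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust screening procedures for linear mixed models examine the fixed-effects covariates one at a time, possibly over several iterations. We determine how much adversarial contamination such procedures can tolerate. We call a procedure scalable if it reads the $p$ covariates in sequential passes, and if both its model size and the product of its passes and memory are at most $p^{1-c}$ for some $c>0$. We assume independent standard Gaussian covariates, at most $s\to\infty$ active coefficients bounded away from zero, a sample size exceeding a fixed power of $s$ times $\log p$, and nonpolynomial dimensionality. For clusters of fixed size $k$ with $q<k$ Gaussian random effects of unrestricted covariance, the largest tolerable proportion of contaminated clusters is $(1+o(1))\mu_{k-q}\sqrt{2\log s/s}$, where $\mu_h$ is the mean of the $\chi_h$ distribution. For contamination of single observations under bounded covariances, it is $(2+o(1))\sqrt{\log s/(\pi s)}$. Above these thresholds, every scalable procedure can be made to miss all active covariates. Below them, an iterative procedure based on tail counts has the sure screening property. A version using $p^{1+o(1)}$ passes tolerates a constant proportion, so the loss of robustness is caused by scalability.

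## 1 Introduction

Linear mixed models (LMMs) describe clustered data through fixed effects (FEs) shared by all clusters and random effects (REs) specific to each. In genomic and longitudinal studies, the number $p$ of candidate FE covariates is often too large for joint modelling. Sure independence screening (SIS) and its iterative version, ISIS, address this by scoring one covariate at a time and retaining a short list (Fan and Lv, 2008). Since least-squares scores are sensitive to outliers, many robust scores have been proposed; see, e.g., Li et al. (2012).

Ghosh and Thoresen (2026) developed this approach for LMMs. Their procedure, DPD-SISP, whitens each cluster with a proxy covariance matrix and ranks the marginal slopes estimated by minimum density power divergence (DPD). They also give an iterative extension, DPD-ISISP. Their sure screening theory concerns uncontaminated data. For contaminated data, they argue that the ranking inherits the breakdown point of the marginal estimators, which can be $1/2$ (see also Jana et al., 2025), and they suggest better proxies and tuning as routes to further gains. This raises the question of how much robustness any choice of loss, proxy or iteration can provide while remaining scalable.

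Work on sparse linear regression suggests a limit. With $s$ active covariates and $n$ observations, the coordinatewise methods of Chen et al. (2013) and Liu et al. (2019) tolerate outlier proportions of order $1/(\sqrt s\log p)$ and $1/(\sqrt s\log(np))$, respectively. The algorithms of Balakrishnan et al. (2017) and Liu et al. (2020) tolerate a constant proportion, but work with $p\times p$ matrices. For sparse means, Pensia (2024) obtained subquadratic time and left near-linear time open. The lower bounds known to us are of other kinds. Chen et al. (2013) exclude particular estimators, and Diakonikolas et al. (2017) and Brennan and Bresler (2020) bound the sample size needed by efficient algorithms. The memory and communication bounds of Braverman et al. (2016), Dagan and Shamir (2018) and Garg et al. (2026) concern streams or partitions of the observations.

In this paper, we prove a lower bound for all procedures that read the covariates sequentially with limited memory. It needs no hardness conjecture and persists however large the sample is. Changing a proportion of order $\sqrt{\log s/s}$ of the clusters can make every covariate, taken alone, exactly independent of the response. The active covariates can then be recognized only through one another, and a scalable procedure is unlikely to remember enough about any of them.

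We then construct a procedure that attains this bound, including its constant. It tolerates more outliers than the coordinatewise methods above are known to, though it needs a larger sample and uses the standard Gaussian law of the covariates. For this design, iteration gains a factor of order at least $\sqrt{\log s}$ over a single marginal ranking, but cannot give a nonvanishing breakdown point.

## 2 Model Framework and Notation

We consider $m$ clusters of size $k$, with $n=mk$, following

$$
y_i=X_i\beta+Z_ib_i+v_i,\qquad i=1,\dots,m. \tag{1}
$$

Here $X_i$ is $k\times p$, and $Z_i$ is a known $k\times q$ matrix of rank $q$, with $0\le q<k$. The $b_i$ are the REs and the $v_i$ are the errors. We put $r=k-q$ and $\mathcal S_0=\{j:\beta_j\ne0\}$. The $j$-th column of $X_i$ is $x_{ij}$, and stacking these over clusters gives the $j$-th *column* $x_j\in\mathbb R^n$. We use the following conditions.

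- **(A1)** The entries of $X_1,\dots,X_m$ are independent $N(0,1)$ variables, independent of the REs and errors.
- **(A2)** $|\mathcal S_0|\le s$, and $|\beta_j|\ge1$ for all $j\in\mathcal S_0$.
- **(A3)** $k$ and $q$ are fixed, $s\to\infty$, $m\ge s^{15}\log(mp)$ and $\log m=o(\log p)$.

Condition (A3) holds if $s\asymp n^{2\kappa}$ and $\log p\asymp n^\tau$, with $\kappa,\tau>0$ and $30\kappa+\tau<1$. The exponent 15 has not been optimized, and the lower bound does not use (A3). Unless stated otherwise, the errors may be dependent and non-Gaussian.

An *$\epsilon$-contamination* replaces at most $\epsilon m$ of the triples $(y_i,X_i,Z_i)$ by arbitrary values. It may be randomized and may depend on $\beta$ and on all the data.

We write $\|\cdot\|$ for the Euclidean norm, $\phi$ for the standard normal density in any dimension, and $\bar\Phi$ for the univariate upper tail. Finally, we put

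$$
\mu_h=E\|N(0,\mathbb I_h)\|,\qquad \epsilon_h=\mu_h\sqrt{\frac{2\log s}{s}},\qquad \bar\epsilon_h=\epsilon_h+\frac{h}{s-1}.
$$

## 3 Scalable Screening of Fixed-Effects Covariates

### 3.1 Passes, Memory and Budget

A *procedure* has free access to all responses, all $Z_i$ and a random seed. It reads $x_1,\dots,x_p$ in order, $R\ge1$ times. Between two reads it keeps a *state*, consisting of a string of $M$ bits and at most $D$ columns ($D\ge1$), stored exactly with their indices. The initial state is the zero string with no columns.

On reading $x_j$, it chooses a new string and decides which of the stored columns and $x_j$ to keep. These choices are arbitrary measurable functions of the old state, $x_j$, the time and the free inputs. From the final state and the free inputs, it outputs a set $\widehat{\mathcal S}$ of at most $d$ indices. Its *budget* is

$$
\mathcal B=R\{M+D\log_2(p+1)\}.
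$$

A sequence of procedures is *scalable* if $\max(\mathcal B,d)\le p^{1-c}$ eventually, for some $c>0$.

DPD-SISP with model size $d$ is a procedure with $R=1$ and $D=d$. DPD-ISISP with fixed batch sizes makes one pass per iteration and stores the selected columns and the current best candidates. In both, the proxy may be the true covariance or any function of the responses and the $Z_i$. The definition also covers other losses, arbitrary joint fits on the stored columns, and reweighting of clusters by statistics accumulated in the $M$ bits.

### 3.2 The Filtered ISIS Algorithm

For each cluster, choose a $k\times r$ matrix $Q_i$ with orthonormal columns and $Q_i^\top Z_i=0$. Put $\widetilde y_i=Q_i^\top y_i$ and $\widetilde X_i=Q_i^\top X_i$, with columns $\widetilde x_{ij}$. This removes the REs without estimating their covariance. A final subscript 1 will denote the first coordinate.

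Given a set $T$ of stored columns, we use the following form of the deepest regression fit (Rousseeuw and Hubert, 1999; Gao, 2020):

$$
\widehat\beta\in\arg\min_{\gamma}\ \sup_{w}\ \frac1m\sum_{i=1}^m\operatorname{sign}\{(\widetilde y_i-\widetilde X_i\gamma)_1\}\operatorname{sign}\{(\widetilde X_iw)_1\}, \tag{2}
$$

where $\gamma$ and $w$ are supported on $T$. Let $\rho_i=\widetilde y_i-\widetilde X_i\widehat\beta$ and $e_i=\rho_i/\|\rho_i\|$, with $e_i=0$ if $\rho_i=0$. For large $s$, define $t_s>0$ by $\bar\Phi(t_s)=(\log s)^4/s$, so that $t_s\sim\sqrt{2\log s}$.

A *test* is specified by its type, a sign $\varsigma=\pm1$, and one or two columns. It gives cluster $i$ one of the following scores:

- *quadrant test:* $a_i=\varsigma\operatorname{sign}(\rho_{i1})\operatorname{sign}(\widetilde x_{ij1})$;
- *tail test:* $a_i=1\{\varsigma\langle e_i,\widetilde x_{ij}\rangle>t_s\}/\bar\Phi(t_s)-1$;
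- *pair test:* $a_i=\varsigma\operatorname{sign}(\widetilde x_{ij1})\operatorname{sign}(\widetilde x_{il1})$, with $j\ne l$.

All scores lie in $[-1,s-1]$. A test is *flagged* on a set $A$ of clusters if $m^{-1}\sum_{i\in A}a_i\ge1/s$. The *marginal version* of Algorithm 1 uses quadrant and tail tests, and the *pairwise version* uses quadrant and pair tests.

> **Algorithm 1: Filtered ISIS**
>
> **Input:** Clustered data and the sparsity bound $s$. Set $T=\emptyset$ and $K=s^5$.
>
> Perform $s$ stages, each consisting of the following steps.
>
> 1. Compute (2) and its residuals. Set $A=\{1,\dots,m\}$.
> 2. Go through the tests whose columns lie outside $T$. Collect each test that is flagged on $A$ and shares no column with those already collected in this round. Stop once $K$ are collected.
> 3. If $K$ tests were collected, delete from $A$ every cluster whose average score over them exceeds $1/(2s)$, and start a new round at Step 2.
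> 4. Otherwise, add to $T$ the columns collected in all rounds of this stage.
>
> **Output:** Recompute (2) and return the indices of its $s$ largest absolute coefficients.

Step 3 is an outlier filter in the sense of Diakonikolas et al. (2016, 2019). The idea of filtering when many statistics are large, and retaining their coordinates when few are, appears in Pensia (2024). The tail tests are what yield the sharp constant. A contaminated cluster can lower a normalized tail count by only about one unit, whereas the effect of a small correlation on that count is amplified by $t_s$.

## 4 Theoretical Limits and Guarantees

### 4.1 Population-level Masking

We first show that all active covariates can be hidden at once. All theorems are proved in Appendix A.

**Theorem 4.1.** *Let $s\ge2$, let $G=(g_1,\dots,g_s)$ have independent $N(0,\mathbb I_h)$ columns, and put $u=s^{-1/2}\sum_jg_j$. There is a randomized modification $G'$ of $G$ such that:*

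*a) $P(G'\ne G)\le\bar\epsilon_h$;*

*b) each column of $G'$ has law $N(0,\mathbb I_h)$ and is independent of $u$.*

Hiding a signal by matching low-order moments goes back at least to Diakonikolas et al. (2017). Here we match the entire joint law of each column with $u$, so no marginal utility can detect the signal at any sample size.

### 4.2 Failure of Sure Screening under General LMMs

After masking, the active columns form a small dependent group among identically distributed columns, as in the light bulb problem of Valiant (1988). Finding any of them requires a budget that is nearly linear in $p$ when $s=p^{o(1)}$.

**Theorem 4.2.** *Assume (A1) and $2\le s\le p$, and consider any procedure with budget $\mathcal B$ and model size $d$.*

*a) Fix any law of the REs and errors, and let $\epsilon>\bar\epsilon_k$. There exist $\beta\in\{0,1\}^p$ with $|\mathcal S_0|=s$ and an $\epsilon$-contamination, changing only active covariates, such that*

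$$
P(\widehat{\mathcal S}\cap\mathcal S_0\ne\emptyset)\le5\sqrt{\frac{s^3\mathcal B}{p}}+\frac{2sd}{p}+e^{-2m(\epsilon-\bar\epsilon_k)^2}.
$$

*b) Suppose the $b_i$ are independent $N(0,\psi\mathbb I_q)$ vectors, independent of the errors. For all sufficiently large $\psi$, Part (a) holds with $\bar\epsilon_{k-q}$ in place of $\bar\epsilon_k$.*

The conclusion is stronger than failure of sure screening, since not even one active covariate is retained. The responses and the RE design are untouched, and the clean covariates are independent. Thus neither an inaccurate proxy nor correlation in the clean design is responsible.

### 4.3 Sure Screening Property of the Filtered ISIS

**Theorem 4.3.** *Assume (A1)–(A3), fix $\sigma>0$, and let $\mathcal N=\{\sum_i\|v_i\|^2\le2n\sigma^2\}$. In each case below, for all sufficiently large $s$ and every $\epsilon$-contamination, Algorithm 1 satisfies*

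$$
P(\mathcal S_0\subseteq\widehat{\mathcal S})\ge1-p^{-1}-P(\mathcal N^c).
$$

*a) The marginal version is used, and $\epsilon\le(1-\eta)\epsilon_{k-q}$ for a fixed $\eta\in(0,1)$. It makes at most $3s^3$ passes and has $\mathcal B\le9s^3m$.*

*b) The pairwise version is used, and $\epsilon\le\epsilon_*$ for a constant $\epsilon_*=\epsilon_*(k,\sigma)>0$. It makes at most $3s^3p$ passes and has $\mathcal B\le9s^3mp$.*

No condition on the size of the REs is needed. Part (b) adapts the known use of second moments to tolerate constant contamination (Balakrishnan et al., 2017; Liu et al., 2020). We include it to show that the budget exponent in Theorem 4.2 is optimal, even among procedures with small memory.

### 4.4 The Breakdown Threshold under the Gaussian LMM

Consider the infimum of $P(\mathcal S_0\subseteq\widehat{\mathcal S})$ over a family of models, all $\beta$ satisfying (A2), and all $\epsilon$-contaminations. We call a sequence $\epsilon^\dagger$ the *breakdown threshold* of the family if the following holds for every $\eta\in(0,1)$. At $\epsilon=(1-\eta)\epsilon^\dagger$, the infimum tends to one for some scalable sequence. At $\epsilon=(1+\eta)\epsilon^\dagger$, it tends to zero for every scalable sequence.

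**Theorem 4.4.** *Assume (A1) and (A3). Let the $b_i\sim N(0,\Psi)$ and $v_i\sim N(0,\sigma^2\mathbb I_k)$ be independent, with $\sigma>0$ fixed.*

*a) If $\Psi$ ranges over all positive definite matrices, the breakdown threshold is $\mu_{k-q}\sqrt{2\log s/s}$.*

*b) If $\Psi$ is given and the matrices $Z_i\Psi Z_i^\top$ are uniformly bounded, it is $\mu_k\sqrt{2\log s/s}$.*

*c) In the setting of Part (b), if $\epsilon n$ single observations may be replaced instead of $\epsilon m$ clusters, it is $2\sqrt{\log s/(\pi s)}$.*

Thus each RE of unrestricted variance costs exactly one degree of freedom in the constant.

**Remark 4.1 (Does iteration help?).** Take $s$ coefficients equal to one. In Theorem 4.1 with $h=k$, the mutual information of $g_1$ and $u$ is $-\frac k2\log(1-1/s)\le k/\{2(s-1)\}$. By Pinsker's inequality and maximal coupling given $u$, one active column can be made standard Gaussian and independent of the responses by changing an expected proportion of at most $\frac12\sqrt{k/(s-1)}$ of the clusters. That column is then exchangeable with the inactive ones. Any ranking by a common function of $(x_j,y,Z)$, with ties broken at random, retains it with probability at most $d/(p-s+1)$. This includes DPD-SISP with the proxies of Section 3.1. Hence iteration gains a factor of order at least $\sqrt{\log s}$.

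**Remark 4.2 (Is the logarithm specific to Gaussian tails?).** Take $k=1$ and independent uniform $\pm1$ covariates, and let $\bar g$ be the mean of the active ones. The likelihood ratio in the proof of Theorem 4.1 becomes $1+x\bar g$, so masking costs at most $E|\bar g|\le s^{-1/2}$. The proof of Theorem 4.2(a) then applies with $s^{-1/2}$ in place of $\bar\epsilon_1$. The logarithmic gain is therefore unavailable for this design.

## 5 Concluding Remarks

Under (A1)–(A3), no scalable screening procedure tolerates a fixed proportion of adversarial outliers, and Theorem 4.4 gives the exact first-order limit. This is consistent with high breakdown points of the individual marginal estimators. Those guarantee bounded slopes, while screening needs the active slopes to stand out among all the others.

Several questions remain. Our lower bound concerns sequential access and limited memory, and is not a running-time bound for arbitrary algorithms. It also uses contaminated covariates, so it does not address outliers confined to the response. Algorithm 1 serves to establish attainability: its guarantee is asymptotic, and we do not claim that the fit (2) is fast to compute. It would be useful to know whether the same threshold can be reached with about $s\log p$ observations.

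## Appendix A: Proofs of the Results

### A.1 Proof of Theorem 4.1

Given $u$, each $g_j$ has the density $f_u$ of $N(u/\sqrt s,(1-1/s)\mathbb I_h)$. Put $L_u=f_u/\phi$, and keep $G$ with probability

$$
\alpha(G)=1/\max\{1,L_u(g_1),\dots,L_u(g_s)\}.
$$

Given $u$, the sub-density of $g_j$ on the event that $G$ is kept is

$$
f^*_u(x)=f_u(x)E[\alpha(G)\mid u,\ g_j=x]\le f_u(x)/L_u(x)=\phi(x).
$$

By symmetry it does not depend on $j$. If $G$ is not kept, draw all columns afresh from the density proportional to $\phi-f^*_u$. This happens with conditional probability $\int(\phi-f^*_u)$. Hence each column of $G'$ has conditional density $\phi$ given $u$, proving Part (b).

For Part (a), let $g_j^\circ=g_j-u/\sqrt s$. Using $-\log(1-1/s)\le1/(s-1)$ and $(1-1/s)^{-1}\ge1$, we get

$$
\log L_u(g_j)\le\frac{h}{2(s-1)}+\frac{\|g_j\|^2-\|g_j^\circ\|^2}{2}
=\frac{h}{2(s-1)}+\frac{\|u\|^2}{2s}+\frac{\langle u,g_j^\circ\rangle}{\sqrt s}.
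$$

The $g_j^\circ$ sum to zero, so the maximum over $j$ of the right side is nonnegative. It therefore bounds $\log(1/\alpha(G))$, which is at least $1-\alpha(G)$.

The $g_j^\circ$ are independent of $u$. Given $u$, the variables $\langle u,g_j^\circ\rangle$ are thus centred Gaussian with variance at most $\|u\|^2$, and their expected maximum is at most $\|u\|\sqrt{2\log s}$. Taking expectations gives $E[1-\alpha(G)]\le\bar\epsilon_h$. ∎

### A.2 Proof of Theorem 4.2

Split $\{1,\dots,p\}$ into consecutive blocks $\mathcal I_1,\dots,\mathcal I_s$, each of size at least $p/(2s)$. Draw $J_l$ uniformly from $\mathcal I_l$, independently, and let $\mathcal S_0=\{J_1,\dots,J_s\}$.

The following lemma uses the rectangle property and the superadditivity of information, two standard tools of communication complexity (Bar-Yossef et al., 2004; see also Shamir, 2014).

**Lemma A.1.** *Suppose the free inputs are independent of $J$, and let $\nu$ be a fixed law. Given the free inputs and $J$, suppose that every column has law $\nu$, and that the inactive columns are independent of each other and of the collection of active ones. Then, whatever the dependence among the active columns,*

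$$
P(\widehat{\mathcal S}\cap\mathcal S_0\ne\emptyset)\le4\sqrt{s^3\mathcal B/p}+2sd/p.
$$

*Proof.* We may assume $s^3\mathcal B\le p$. Condition on the free inputs, and let $P_0$ be the law under which all columns are independent with law $\nu$.

Record the state at the end of each block in each pass. Write this transcript as $\Pi=(\Delta,x_F)$, where $\Delta$ lists the strings and index sets, and $F=F(\Delta)$ is the union of the index sets. Then $|F|\le s\mathcal B$, the variable $\Delta$ takes at most $2^{s\mathcal B}$ values, and $\widehat{\mathcal S}$ is a function of $\Pi$.

Fix a value $\pi=(\delta,z)$ and set $x_F=z$. Let $\chi_l$ indicate that, in every pass, reading block $l$ from the state prescribed by $\pi$ leads to the next prescribed state. This is a function of $\pi$ and the columns in $\mathcal I_l\setminus F$ only. By induction over time,

$$
1\{\Delta=\delta\}=\prod_l\chi_l.
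$$

Let $H_l(\pi)$ be the integral of $\chi_l$ over those columns, and put $H=\prod_lH_l$. Under $P_0$, the transcript has law $H(\delta,z)\,\nu^{F(\delta)}(dz)$. Given $\Pi$, the columns outside $F$ have joint density $\prod_l\chi_l/H$.

For $j\in\mathcal I_l\setminus F$, define $\ell_j(x\mid\pi)$ by fixing $x_j=x$ in $\chi_l$, integrating over the other columns, and dividing by $H_l(\pi)$. This is the conditional density of $x_j$ with respect to $\nu$. Put $\mathcal K_j=\int\ell_j\log\ell_j\,d\nu$, with $\mathcal K_j=0$ for $j\in F$. Superadditivity of relative entropy against a product measure, followed by Jensen's inequality, gives

$$
E_0\sum_j\mathcal K_j\le E_0\log(1/H)\le\log E_0(1/H)\le s\mathcal B\log2. \tag{3}
$$

The last step holds because each value of $\delta$ contributes at most one to $E_0(1/H)$.

Now fix $J$, and fix the active columns at values $\xi_1,\dots,\xi_s$. Let $\mathcal E$ be the event that $(F\cup\widehat{\mathcal S})\cap\mathcal S_0=\emptyset$. Integrating the product formula over the inactive columns, and discarding transcripts with $H=0$, gives

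$$
\begin{aligned}
P(\mathcal E\mid J,\xi)&\ge E_0\Big[1_{\mathcal E}\prod_l\ell_{J_l}(\xi_l\mid\Pi)\Big]\\
&\ge P_0(\mathcal E)-\sum_lE_0\big[1\{J_l\notin F\}\,\{1-\ell_{J_l}(\xi_l\mid\Pi)\}_+\big].
\end{aligned}
$$

Here we used $\prod_lc_l\ge1-\sum_l(1-c_l)_+$ for nonnegative $c_l$.

Each term of the last sum involves a single $\xi_l$, whose law is $\nu$. By Pinsker's inequality, its average over $\xi$ is at most $E_0\sqrt{\mathcal K_{J_l}/2}$. Averaging over $J$ and applying the Cauchy–Schwarz inequality with (3), we obtain

$$
P(\mathcal E^c)\le\frac{2s(s\mathcal B+d)}p+\frac{2s}p\sum_jE_0\sqrt{\mathcal K_j/2}
\le\frac{2sd}p+\frac{2s^2\mathcal B}p+\sqrt{\frac{(2\log2)\,s^3\mathcal B}{p}}.
$$

Since $s^3\mathcal B\le p$, the lemma follows. ∎

**Proof of Part (a).** Let $\beta$ be the indicator of $\mathcal S_0$. Apply Theorem 4.1 with $h=k$ to the active columns, independently in each cluster. The responses are functions of $(u_i,b_i,v_i)_{i\le m}$, whose law does not depend on $J$. Given these variables, each modified column has law $\nu=N(0,\mathbb I_n)$. Hence Lemma A.1 applies.

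If more than $\epsilon m$ clusters would be changed, leave the data unchanged instead. By Hoeffding's inequality, this has probability at most $e^{-2m(\epsilon-\bar\epsilon_k)^2}$. The bound therefore holds on average over $J$, and so for some value of $J$.

**Proof of Part (b).** Complete $Q_i$ to an orthogonal matrix $[Q_i,Q_i']$. Apply Theorem 4.1 with $h=r$ to the active columns of $Q_i^\top X_i$, leaving $Q_i'^\top X_i$ unchanged.

Compare this with the experiment in which the term $Q_i'^\top X_i\beta$ is removed from $Q_i'^\top y_i$. The matrix $Q_i'^\top Z_i$ is invertible. So, given everything except the REs, the removal is a fixed shift of a nondegenerate Gaussian vector whose covariance is proportional to $\psi$. By dominated convergence, the two experiments are within $1/p$ in total variation for all large $\psi$.

In the second experiment the responses are again functions of $(u_i,b_i,v_i)_{i\le m}$, and Lemma A.1 applies. We conclude as in Part (a), using $1/p\le\sqrt{s^3\mathcal B/p}$. ∎

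### A.3 Proof of Theorem 4.3

Condition on the REs and on errors in $\mathcal N$. Put $\widetilde v_i=Q_i^\top v_i$ and $V=1+\sigma\sqrt{2k}$, so that $m^{-1}\sum_i\|\widetilde v_i\|^2\le V^2$.

With $\theta=\beta-\widehat\beta$, the clean residuals are $\widetilde X_i\theta+\widetilde v_i$. A superscript 0 marks a score computed from the clean data. Expectations refer to clean data with $\theta$ held fixed. Constants and $o(1)$ terms depend only on $k$, $\sigma$ and, in Part (a), $\eta$. We write $N,N'$ for independent standard normal variables.

**Step 1: Resources.** In a round that reaches $K$ tests, the average scores $\bar a_i$ satisfy $m^{-1}\sum_{i\in A}\bar a_i\ge1/s$. The retained clusters contribute at most $1/(2s)$ to this, and $\bar a_i\le s$. Hence at least $m/(2s^2)$ clusters are deleted. A stage thus has at most $2s^2$ such rounds and one final round, and $|T|\le6s^8$ throughout.

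A marginal round takes one pass. A pairwise round takes $p$ passes, the $j$-th of which holds $x_j$ and compares it with the later columns. Fits and residuals are functions of the stored columns and the free inputs. The set $A$ and all bookkeeping take at most $2m$ bits, and $(6s^8+1)\log_2(p+1)\le m$ by (A3). This gives the stated budgets.

**Step 2: Uniform concentration.** Let $\theta$ and $w$ range over vectors with at most $7s^8$ nonzero entries. Let $f_i$ be either an average of at most $K$ clean scores, or the clean summand in (2). We claim that, with probability at least $1-1/p$,

$$
\sup_{f,\ \lambda\in\mathbb R}\Big|\frac1m\sum_i\big[1\{f_i>\lambda\}-P(f_i>\lambda)\big]\Big|\le s^{-3}. \tag{4}
$$

There are at most $(p+1)^{14s^8}(5p^2+1)^K$ choices of supports and tests. For each choice and fixed data, $(f_i)_{i\le m}$ is determined by the signs of at most $2Km$ polynomials of degree at most two, in at most $14s^8$ variables. For a tail test these are $\langle\rho_i,\widetilde x_{ij}\rangle$ and $\langle\rho_i,\widetilde x_{ij}\rangle^2-t_s^2\|\rho_i\|^2$.

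Any $L$ polynomials of degree at most two in $h$ variables have at most $(CL)^h$ sign vectors, for an absolute constant $C$ (Warren, 1968; Pollack and Roy, 1993). Varying $\lambda$ multiplies the count by at most $m+1$. The number of indicator vectors in (4) is therefore $\exp\{O(s^8\log(mp))\}$.

Symmetrization, the sub-Gaussian maximal inequality and the bounded differences inequality (Boucheron et al., 2013) require only independent summands. They bound the supremum by $O(\sqrt{s^8\log(mp)/m})=O(s^{-7/2})$ with the required probability, proving (4).

We work on the event (4), which covers all data-dependent choices made by the algorithm. Integrating over $\lambda$ shows that the empirical mean of each clean score is within $s^{-2}$ of its expectation. For the summand in (2), the error is at most $2s^{-3}$.

**Step 3: Accuracy of the fit.** For $a>0$ and $W$ independent of $N$, conditioning on $|N|$ and $W$ gives

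$$
E[\operatorname{sign}(aN+W)\operatorname{sign}N]=P(|W|<a|N|). \tag{5}
$$

Put $U=\mathcal S_0\setminus T$, $\omega=\|\beta_U\|$ and $a=\|\theta_T\|$, so that $\|\theta\|^2=\omega^2+a^2$. When $\gamma$ is the restriction of $\beta$ to $T$, the clean summands in (2) have mean zero for every $w$. The minimum in (2) is thus at most $2\epsilon+2s^{-3}$.

If $a>0$, take $\gamma=\widehat\beta$ and $w=\theta_T$. By (5) and Markov's inequality,

$$
4\epsilon+4s^{-3}\ge\frac1m\sum_iP(|\omega N'+\widetilde v_{i1}|<a|N|)\ge\frac32\,\bar\Phi\Big(\frac{2(\omega+V)}a\Big).
$$

Consequently, for every fixed $\zeta>0$,

$$
\|\theta_T\|\le\zeta(\omega+V)\quad\text{once }\epsilon+s^{-3}\text{ is small enough.} \tag{6}
$$

If $\mathcal S_0\subseteq T$, this gives $\|\widehat\beta-\beta\|<1/2$, and the output contains $\mathcal S_0$ by (A2). It remains to show that every stage with $U\ne\emptyset$ adds a column of $U$ to $T$.

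**Step 4: Effect of the filter.** Suppose that such a stage adds no column of $U$. All collected tests then use columns outside the support of $\theta$. Given the columns in that support, the clean scores of $K$ disjoint such tests are independent with nonpositive means. By Hoeffding's inequality, their average exceeds $1/(2s)$ with probability at most $e^{-K/(2s^4)}=e^{-s/2}$.

By (4), each round therefore deletes at most $2m/s^3$ uncontaminated clusters. Let $\mathcal G$ be the set of uncontaminated clusters still in $A$ in the final round. Then

$$
|\mathcal G^c|\le\epsilon'm,\qquad\epsilon'=\epsilon+4/s.
$$

In the final round, every flagged test with columns outside $T$ shares a column with a collected test. To reach a contradiction, it suffices to find a flagged test whose columns all lie in $U$.

For $j\in U$, put $c_j=|\beta_j|/\|\theta\|$ and $\varsigma_j=\operatorname{sign}\beta_j$. Since $\omega\ge1$, (6) gives

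$$
1-\zeta^2(1+V)^2\le\sum_{j\in U}c_j^2\le1. \tag{7}
$$

Let $z_{ij}$ be the quadrant score of column $j$ with sign $\varsigma_j$. For some $c_0=c_0(V)>0$, (5) gives

$$
\frac1m\sum_iEz^0_{ij}=\frac1m\sum_iP\Big(\Big|\sqrt{1-c_j^2}\,N'+\frac{\widetilde v_{i1}}{\|\theta\|}\Big|<c_j|N|\Big)\ge c_0c_j. \tag{8}
$$

To see the inequality, note that $|\widetilde v_{i1}|/\|\theta\|\le2V$ for at least three quarters of the clusters. For these, if $c_j\le1/2$, the variable inside the absolute value has density bounded below on $[-1/2,1/2]$, and we restrict to $|N|\ge1$. If $c_j>1/2$, the probability is at least $P(|N'|\le1)P(|N|>2+4V)$.

**Proof of Part (a).** Here $\epsilon\to0$, so $\sum_Uc_j^2=1-o(1)$ by (7). Also $\epsilon'\le\epsilon_r$ for large $s$.

If $c_j\ge3\epsilon_r/c_0$ for some $j\in U$, then (8) gives

$$
m^{-1}\sum_{i\in A}z_{ij}\ge3\epsilon_r-s^{-2}-2\epsilon'\ge1/s,
$$

and that test is flagged. So assume $c_j<3\epsilon_r/c_0$ for all $j\in U$. Then $\|\theta\|\ge c_0/(3\epsilon_r)\to\infty$ by (A2). Put

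$$
U'=\{j\in U:c_j\ge(1-\eta/2)/\sqrt s\}.
$$

We have $1-o(1)\le(1-\eta/2)^2+9|U'|\epsilon_r^2/c_0^2$. Hence $|U'|\ge c_1s/\log s$ for some $c_1>0$, and

$$
\Lambda:=|U'|\,\bar\Phi(t_s)\ge c_1(\log s)^3.
$$

Let $\bar a_i$ now denote the average over $j\in U'$ of the tail scores with signs $\varsigma_j$. We bound its clean mean from below, and then its clean upper tail.

For a clean cluster, let $u=\widetilde X_i\theta/\|\theta\|\sim N(0,\mathbb I_r)$. The direction $e_i$ is a function of $u$, and $W_i=\langle e_i,u\rangle$ satisfies

$$
|W_i|\le\|u\|,\qquad W_i\ge\|u\|-2\|\widetilde v_i\|/\|\theta\|.
$$

In particular, $m^{-1}\sum_iEW_i\ge\mu_r-o(1)$. Given $u$, the variables $Y_j=\varsigma_j\langle e_i,\widetilde x_{ij}\rangle$, $j\in U'$, are jointly Gaussian with means $c_jW_i$ and covariances $1\{j=l\}-c_jc_l$.

*The mean.* We have $P(Y_j>t_s\mid u)=\bar\Phi(t_s-\xi)$, where

$$
\xi=t_s-(t_s-c_jW_i)/\sqrt{1-c_j^2}.
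$$

On the event $\|u\|\le\log s$, we have $\xi=c_jW_i+O(c_j^2t_s)=c_j\{W_i+o(1)\}$, and $\xi=o(1)$. Convexity of $\bar\Phi$ on $[0,\infty)$ then gives $\bar\Phi(t_s-\xi)\ge\bar\Phi(t_s)+\xi\phi(t_s)$. The complementary event has probability $o(s^{-3})$ and contributes $o(1)$ to $E|W_i|$. Averaging over $i$ and $j$, and using $\phi(t_s)\ge t_s\bar\Phi(t_s)$, we get

$$
\frac1m\sum_iE\bar a_i^0\ge t_s\frac{1-\eta/2}{\sqrt s}\{\mu_r-o(1)\}-o(s^{-3})=\{1-\eta/2-o(1)\}\epsilon_r. \tag{9}
$$

*The upper tail.* Given $u$, we may represent $Y_j=N_j+c_j(W_i-N_0)$. Here the $N_j$ and $N'$ are independent standard normal variables, and

$$
N_0=\sum_{j\in U'}c_jN_j+\Big(1-\sum_{j\in U'}c_j^2\Big)^{1/2}N'.
$$

Except with probability $o(s^{-3})$, both $\|u\|$ and $|N_0|$ are at most $\log s$. In that case $Y_j\le N_j+\xi_s$ for all $j\in U'$, where $\xi_s=6\epsilon_r(\log s)/c_0$.

Put $\lambda=(\log s)^{-1/2}$. The number of $j\in U'$ with $N_j>t_s-\xi_s$ is binomial, with mean $\Lambda\{1+O(\xi_st_s)\}=\Lambda\{1+o(\lambda)\}$. Since $\bar a_i^0=\Lambda^{-1}\#\{j:Y_j>t_s\}-1$, Chernoff's bound gives

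$$
P(\bar a_i^0>\lambda)\le o(s^{-3})+e^{-c_2\lambda^2\Lambda}=o(s^{-3})
$$

for some $c_2>0$. By (4), at most $2m/s^3$ clusters have $\bar a_i^0>\lambda$. Therefore

$$
\frac1m\sum_{i\notin\mathcal G}\bar a_i^0\le\lambda\epsilon'+2s^{-2}=o(\epsilon_r). \tag{10}
$$

Every contaminated cluster has $\bar a_i\ge-1$. Combining this with (4), (9) and (10),

$$
\frac1m\sum_{i\in A}\bar a_i\ge\{1-\eta/2-o(1)\}\epsilon_r-\epsilon\ge\{\eta/2-o(1)\}\epsilon_r\ge\frac1s.
$$

Thus the tail test of some $j\in U'$ is flagged, which is the required contradiction.

**Proof of Part (b).** Take $\epsilon_*$ small enough that (7) gives $\sum_Uc_j^2\ge1/2$. Suppose no quadrant or pair test within $U$ is flagged, with either sign. Put

$$
f_i=\sum_{j\in U}c_jz_{ij},\qquad g_i=\sum_{j\in U}c_j\varsigma_j\operatorname{sign}(\widetilde x_{ij1}),
$$

so that $|f_i|\le|g_i|$. Since $\sum_Uc_j\le\sqrt s$, the absence of flags gives

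$$
m^{-1}\sum_{i\in A}f_i\le s^{-1/2},\qquad m^{-1}\sum_{i\in A}g_i^2\le2.
$$

For the clean data, (4) and (8) give $m^{-1}\sum_if_i^0\ge c_0/2-o(1)$ and $m^{-1}\sum_i(g_i^0)^2\le2$. Applying the Cauchy–Schwarz inequality on $\mathcal G^c$ and on $A\setminus\mathcal G$, we obtain

$$
s^{-1/2}\ge\frac1m\sum_{i\in A}f_i\ge\frac{c_0}2-o(1)-2\sqrt{2\epsilon'}.
$$

This is false for large $s$ if $\epsilon_*\le c_0^2/64$. ∎

### A.4 Proof of Theorem 4.4

Under (A3), both $s$ and $m$ are $p^{o(1)}$, and $m\epsilon_h^2\to\infty$. At $\epsilon=(1+\eta)\epsilon_h$, the corresponding bound of Theorem 4.2 therefore tends to zero for every scalable sequence. The marginal version of Algorithm 1 has budget $p^{o(1)}$ and is scalable.

Part (a) follows from Theorems 4.2(b) and 4.3(a), since $P(\chi_n^2>2n)\to0$.

For Part (b), regard $Z_ib_i+v_i$ as the error and take $q=0$. The total squared error is stochastically dominated by $\bar\sigma^2\chi_n^2$ for a constant $\bar\sigma$. Theorems 4.2(a) and 4.3(a) then apply.

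For Part (c), also regard each observation as a cluster of size one. This is permitted because both theorems allow dependent errors, and (A3) remains true with $n$ in place of $m$. Finally, $\mu_1=\sqrt{2/\pi}$. ∎
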